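# On the control structures produced by the exterior penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Monotone Structural Evolution (MSE) removes a state constraint $g\le 0$ by a quadratic penalty and then searches for a sequence of bang and singular arcs. We ask whether a large penalty coefficient $K$ gives the sequence that is optimal in the constrained problem. The setting is a smooth control-affine system with one bounded control, one state constraint, and a unique nondegenerate solution. For a constraint of order one the answer is yes. For a boundary arc of order two it is always no. In four regimes, distinguished by two Lie brackets, the boundary arc is replaced by three arcs, by $4\log_3\ln K+O(1)$ arcs, by infinitely many arcs, or by a number of arcs of order $\sqrt K$. In the last regime the controls do not converge in $L^1$. In the last three regimes, penalizing $g+\delta\dot g$ restores the exact structure when $K^{-1/3}\ll\delta\ll K^{-1/5}$, and the lower threshold is sharp.

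**Keywords:** optimal control, state constraints, exterior penalty, singular arcs, chattering, monotone structural evolution

## 1. Introduction

The Monotone Structural Evolution (Szymkat and Korytowski, 2003; Korytowski and Szymkat, 2016) represents a control by a finite sequence of arcs, optimizes the switching times, and inserts new arcs until the maximum principle is met. Its attraction is that it may find the optimal sequence, the *control structure*, in finitely many steps. In Example 1 of the 2016 paper a speed limit $g\le0$ is replaced by the penalty $\frac K2\int g_+^2\,dt$. The boundary arc then appears as a singular arc, and computations show that raising $K$ leaves the structure unchanged. The approach depends on this property, since the structure that the algorithm identifies is that of the penalized problem.

The goal of this paper is to decide when the property holds. We consider one bounded control and one state constraint, under the uniqueness and nondegeneracy conditions of Assumption 2 below. For constraints of order one, such as a speed limit, the structure is exact for all large $K$ (Theorem 1). For boundary arcs of order two, such as a position limit under force control, it is wrong for all large $K$ (Theorem 2). What replaces the boundary arc depends on the coefficients in the second derivative $A+Bu$ of the switching function:

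| Condition along the boundary arc | Number of arcs replacing it |
|---|---|
| $B>\lvert A\rvert$ | $3$ |
| $0<B<\lvert A\rvert$ | $4\log_3\ln K+O(1)$ |
| the bracket defining $B$ vanishes identically | $\infty$ |
| $-\lvert A\rvert<B<0$ | between $c\sqrt K$ and $C\sqrt K$ |

If $|B|<|A|$, the defect can be repaired by penalizing $g+\delta\dot g$, for instance with $\delta=K^{-1/4}$ (Theorem 3).

Convergence of penalized trajectories is classical (Russell, 1965). Later work treats rates in norms (Hintermüller et al., 2014), exactness (Dolgopolik, 2019) and convergence of multipliers for interior methods (Malisani, 2023). Boundary arcs of control-affine problems are analyzed by Maurer (1977) and Aronna et al. (2016), and their kinship with singular arcs appears in Jacobson and Lele (1969). Robbins (1980) showed that constraints of order three may cause chattering without any penalty. We know of no earlier theorem on the structure of the penalized solutions in this setting.

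Several ideas are borrowed. The junction argument in the third regime is that of Kelley et al. (1967); see also Zelikin and Borisov (1994). Lemma 4 combines the transformation of Goh (1966) with the second variation in switching times (Osmolovskii and Maurer, 2012). The oscillations of the fourth regime resemble those studied by Müller (1993). The expression $g+\delta\dot g$ is familiar from constraint stabilization (Baumgarte, 1972) and control barrier functions (Nguyen and Sreenath, 2016).

Section 2 collects the assumptions and basic lemmas, and Section 3 treats order one and gives an example. The main theorem is in Section 4, with its longest lemma proved in Section 5. The modified penalty and the consequences for the MSE close the paper.

The control system is

$$\dot x=f(x,u)=f_0(x)+uf_1(x),\qquad x(0)=x^0,\qquad t\in[0,T],\tag{1}$$

where $x(t)\in R^n$ and $u$ is measurable with $|u|\le1$. In the *constrained problem*, $Q(u)=q(x(T))$ is minimized subject to $g(x(t))\le0$ for all $t$.

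**Assumption 1.** *The functions $f_0,f_1,q,g$ are of class $C^\infty$. All solutions of (1) exist on $[0,T]$ and lie in one compact set.*

## 2. Elements of the penalty method

Write $XF$ for the derivative of a function $F$ along a vector field $X$, and put $f_{01}=[f_0,f_1]$. Two orders $r$ of the constraint are considered.

- For $r=1$, put $a=f_0g$ and $b=f_1g$.
- For $r=2$, assume $f_1g\equiv0$ and put $y=f_0g$, $a=f_0y$, $b=f_1y$.

In both cases the $r$th time derivative of $g$ equals $v=a+bu$.

The *penalized problem* has no state constraint, and its cost is

$$Q_K(u)=Q(u)+\frac K2\int_0^Th(x(t))_+^2\,dt .\tag{2}$$

The usual penalty has $h=g$. For $r=2$ we also admit $h=g+\delta y$, where $\delta=\delta(K)\ge0$ and $K\delta^5\to0$ as $K\to\infty$. Optimal controls exist by Filippov's theorem. Let $u_K$ be any choice of them; the index $K$ is usually omitted. With $m=Kh_+$, the maximum principle reads

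$$\dot\psi=-(D_xf)^\top\psi+m\nabla h,\qquad\psi(T)=-\nabla q,\qquad u\phi=|\phi|,\tag{3}$$

where $\phi=\psi^\top f_1$ is the switching function. Define

$$p=\psi^\top f_{01},\qquad A=\psi^\top[f_0,f_{01}],\qquad B=\psi^\top[f_1,f_{01}].$$

For $r=1$ we have $\dot\phi=p+bm$. For $r=2$,

$$\dot\phi=p+\delta bm,\qquad\dot p=A+Bu-(b-\delta f_{01}y)\,m .\tag{4}$$

For $r=2$ and $b\neq0$ we also write

$$A+Bu=b\eta+\beta v,\qquad\beta=B/b,\qquad\eta=(A-a\beta)/b.\tag{5}$$

A *multiplier* of the constrained problem consists of a number $\lambda\ge0$ and a nonnegative measure $\mu$ on the contact set $\{t:g(x(t))=0\}$, not both zero. They must satisfy (3) with $m\nabla h\,dt$ replaced by $\nabla g\,d\mu$, and $\nabla q$ by $\lambda\nabla q$. Hats mark the solution of the constrained problem.

**Assumption 2.**

*(i) The optimal control $\hat u$ is unique. Its multiplier is unique up to a positive factor, and can be normalized by $\lambda=1$.*

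*(ii) The contact set consists of finitely many disjoint boundary arcs $[s_0,s_1]\subset\,]0,T[$ of positive length, on which $|a|<|b|$.*

*(iii) Outside the contact set $\hat\phi$ has only simple zeros, and none at $0$ or $T$.*

*(iv) The density of $\mu$ has a positive lower bound on each boundary arc. If $r=2$, then $\mu$ has an atom at each end of each boundary arc.*

Inside a boundary arc, $\hat u=-a/b$ and $\hat\phi=0$. Hence $\mu$ has there the density $-\hat p/b$ for $r=1$, and $\hat\eta$ for $r=2$. Conditions on $A$ and $B$ *along the boundary arc* refer to $\hat\psi$, continued to the ends from the inside.

We fix one boundary arc and put $\bar s=\frac12(s_0+s_1)$. Changing the signs of $u$ and $f_1$ if necessary, we assume $b>0$ on it. This changes neither $B$ nor $|A|$.

For $r=1$ there are no atoms. An atom at $s_0$ would give $\hat\phi(s_0-)<0$, so that $g$ would decrease to zero. An atom at $s_1$ would make $g$ increase from zero. Thus $\hat p<0$ on $[s_0,s_1]$, and $\hat\phi$ is positive just before the arc and negative just after it. For $r=2$ the atoms give $\hat p(s_0-)>0>\hat p(s_1+)$, so $\hat\phi$ is negative on both sides.

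Choose $V=[s_0-d,s_1+d]$ with $d$ so small that $b>|a|$ on $V$, and that $\hat\phi$ and $\hat p$ do not vanish on $V\setminus[s_0,s_1]$. The letters $c,C$ denote positive constants independent of $K$, and $K$ is always assumed large.

**Lemma 1.** *As $K\to\infty$, $x_K\to\hat x$ uniformly, while $u_K\to\hat u$ and $m\,dt\to\mu$ weakly\*. The functions $\psi_K$ are uniformly bounded, and tend to $\hat\psi$ uniformly on compact intervals free from atoms of $\mu$.*

PROOF. If $\delta=0$, then $Q_K(\hat u)=Q(\hat u)$. If $\delta>0$, then $g(\hat x)$ decreases quadratically away from each junction. So $h(\hat x)\le C\delta^2$, and $h(\hat x)$ is positive only within $C\delta$ of a junction. In both cases $Q_K(u_K)\le Q(\hat u)+CK\delta^5$. Every weak\* limit of $u_K$ is therefore feasible and optimal, and equals $\hat u$. The states converge uniformly.

Divide $(1,m\,dt,\psi_K)$ by $1+\int m\,dt$ and take a subsequence along which the first two components converge weakly\*. By variation of constants the third converges boundedly at all points which are not atoms. Thus $u\phi=|\phi|$ passes to the limit, and the limit is a multiplier. Assumption 2(i) shows that $\int m\,dt$ is bounded and identifies the limit. Uniformity follows because distribution functions converge uniformly where their limit is continuous. ∎

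In particular,

$$b\ge c,\qquad \phi v\ge c|\phi|\qquad\text{on }V.\tag{6}$$

An *arc* is an interval on which $u=1$, or $u=-1$, or $|u|<1$ almost everywhere. It is marked $+$, $-$ or $0$, respectively. The *structure* of a control is the word given by its coarsest division into arcs. Outside the intervals $V$, Lemma 1 gives $\phi\to\hat\phi$ in $C^1$, so $u_K$ and $\hat u$ have the same structure there.

Let $N_K$ be the number of arcs of $u_K$ in $V$, not counting the first and the last. Put $N_K=\infty$ if there is no finite division. An *excursion* is an interval between two zeros of $\phi$ in $V$, inside which $\phi\ne0$. A zero is *double* if $\dot\phi=0$ there.

Let $X_u$ be the vector field in the $(x,\psi)$ space given by (1) and (3), with constant $u$ and $m=Kh(x)$.

**Lemma 2.** *At the points of $V$ where $m>0$, uniformly in $|u|\le1$,*

$$X_u^{2r}\phi=(-1)^{r+1}K\,(bv+o(1)).\tag{7}$$

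*Moreover, $|u_K|<1$ almost everywhere on $\{t\in V:m>0,\ \phi=0\}$.*

PROOF. Such points approach the contact set, so $h=o(1)$ there, and $y=o(1)$ if $r=2$. For $r=1$, differentiation gives $X_u^2\phi=Kbv+O(1+Kh)$. For $r=2$, three differentiations of the first equation in (4) give

$$X_u^4\phi=-Kbv+O(1+Kh+K|y|+K\delta).$$

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this repeatedly, we get $X_u^{2r}\phi=0$ almost everywhere on $\{m>0,\ \phi=0,\ u=\pm1\}$. By (7) this set is null. ∎

For $r=2$, the function $p$ is positive at the left end of $V$ and negative at the right end. Let $J$ be the smallest interval containing its zeros in $V$.

**Lemma 3.** *Let $r=2$.*

*(i) If $t_K\to s_0$ and $p(t_K)\le0$, then $\int_{s_0-d}^{t_K}m\,dt\to\mu\{s_0\}$, and the integral of $m$ over any interval $[t_K,t_K+o(1)]$ tends to zero.*

*(ii) $J\subset[s_0-o(1),s_1+o(1)]$. Uniformly on $J$, the pair $(x,\psi)$ differs by $o(1)$ from $(\hat x,\hat\psi)$ at the nearest point of the boundary arc, with $\hat\psi$ continued from the inside.*

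PROOF. Fix a small $\kappa>0$. If $p(t)\le0$ and $s_0-o(1)\le t<s_0+\kappa$, then (4) and Lemma 1 give

$$c\int_t^{s_0+\kappa}m\le p(t)-p(s_0+\kappa)+C\kappa+o(1)\le C\kappa+o(1).$$

Since $\kappa$ is arbitrary, (i) follows. The inclusion in (ii) holds because $\hat p\neq0$ on the rest of $V$. By the estimate, $\psi$ varies by at most $C\kappa+o(1)$ between the first point of $J$ and $s_0+\kappa$. The same argument applies near $s_1$, and Lemma 1 covers the middle. ∎

We shall also use a standard consequence of Taylor's formula and the equivalence of norms on polynomials. If $|F^{(k)}|\le M$ on an interval $I$ of length at least $\rho$, then

$$\int_I|F|\le M\rho^{k+1}\quad\Longrightarrow\quad|F^{(i)}|\le C_kM\rho^{k-i}\ \text{ on }I,\quad 0\le i<k.\tag{8}$$

## 3. Constraints of order one and an expository example

**Theorem 1.** *Let Assumptions 1 and 2 hold with $r=1$. For all large $K$, every optimal control $u_K$ has the structure of $\hat u$, each boundary arc becoming one singular arc. The switching times converge, and $u_K\to\hat u$ in $L^1$.*

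PROOF. Since $\mu$ has no atoms, $p\le-c$ on $V$. Suppose there is an excursion. Where $|\phi|$ attains its maximum on it, $p+bm=0$, and so $m>0$. Then (7) gives $u\ddot\phi>0$, which is impossible at a maximum of $|\phi|$.

Thus the zeros of $\phi$ in $V$ form an interval, preceded by a $+$ arc and followed by a $-$ arc. By weak convergence its ends tend to $s_0$ and $s_1$. On this interval $m=-p/b>0$, and $\ddot\phi=0$ gives $v=o(1)$ by (7). Hence $u+a/b\to0$ uniformly there. ∎

The following problem of order two has the same solution for a range of parameter values. Its penalized versions will turn out to be very different from one another.

**Example 1.** Let $\dot x_1=x_2$, $\dot x_2=u$, $x_1(0)=-1$, $x_2(0)=0$, $T=4$ and $g=x_1$. Take

$$Q(u)=\int_0^4\left(\tfrac12\beta x_2^2-x_1\right)dt+\tfrac12(1+\beta)\,x_2(4),\qquad|\beta|<1,$$

where the integral is treated as a third state variable. Here $a=0$, $b=1$, $A=1$ and $B=\beta$.

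Let $\hat u$ take the values $1,-1,0,-1$ on the four successive unit intervals. The boundary arc is $[2,3]$. A multiplier is given by the density $1$, the atoms $\frac12(1-\beta)$ at $t=2$ and $1$ at $t=3$, and

$$\hat\phi(t)=\begin{cases}\frac12(1-\beta)(1-t)+\frac12(1+\beta)(1-t)^2,&0\le t\le1,\\ \frac12(1-\beta)(t-1)(t-2),&1\le t\le2,\\ 0,&2\le t\le3,\\ -(t-3)+\frac12(1-\beta)(t-3)^2,&3\le t\le4.\end{cases}$$

It is unique up to a factor. Indeed, backward integration determines everything from $\lambda$ except the atom at $2$, which is fixed by $\hat\phi(1)=0$.

For every feasible control, integration by parts gives

$$Q(u)-Q(\hat u)=\int|\hat\phi|\,|u-\hat u|\,dt+\int|x_1|\,d\mu+\frac\beta2\int(x_2-\hat x_2)^2dt.$$

So $\hat u$ is the unique optimal control for $\beta\ge0$. The same is true for small negative $\beta$, since the first two terms together dominate $c\int(x_2-\hat x_2)^2dt$. To see this, note that $\hat\phi$ vanishes only linearly on the bang arcs. The square of $\int|u-\hat u|$ over those arcs is therefore at most $C$ times the first term. On $[2,3]$, the inequalities $x_1\le0$ and $|u|\le1$ imply $x_2^2\le8|x_1|$. The atom at $3$ then also controls $x_2(3)^2$.

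Assumption 2 thus holds for $0\le\beta<1$ and for small $\beta<0$. It also holds for $\beta>1$ after one change: multiply the term $x_1$ of the cost by $1+\chi(t)$, with a large nonnegative smooth bump $\chi$ supported in $]1,2[$, and treat time as a state. The bump restores the required signs of $\hat\phi$ on $[0,2]$, and the cost remains convex.

## 4. On constraints of order two

From now on $r=2$. For $\delta=0$ the equations on $V$ are

$$\ddot g=v,\qquad\ddot\phi=A+Bu-bKg_+,\qquad u\phi=|\phi|.\tag{9}$$

They keep their form when time is reversed, so arguments made at $s_0$ apply also at $s_1$.

**Lemma 4.** *Let $W\subset V$ be a compact interval, and assume that $\delta=0$ or that $h<0$ on $W$. Let $Y$ be supported in $W$, with $\int Y\,dt=0$. Assume that either $Y$ is smooth and $\operatorname{ess\,sup}_W|u|<1$, or $Y$ is a step function whose jumps $\Delta_i$ occur at simple zeros $t_i$ of $\phi$. Then*

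$$0\le\frac12\sum_i|\dot\phi(t_i)|\Delta_i^2+\int BY^2dt+C\Big(\int(1+m)|Y|\,dt\Big)^2+CK|W|\Big(\int|Y|\,dt\Big)^2.\tag{10}$$

*In particular, $B\ge0$ on every $0$ arc in $V$ on which $\delta=0$ or $h<0$.*

PROOF. In the smooth case put $u^\gamma=u+\gamma\dot Y$. In the other case move each switching time $t_i$ by $\gamma\Delta_i/(u(t_i-)-u(t_i+))$. Keep $m$ frozen and let

$$\mathcal L(\gamma)=q(x^\gamma(T))+\int m\,h(x^\gamma)\,dt .$$

Let $\psi^\gamma$ solve the adjoint equation in (3) along $x^\gamma$, with the frozen $m$. On $W$ we have $\dot\phi^\gamma=p^\gamma$. The usual formula for the derivative of the cost, integrated by parts, gives

$$\mathcal L'(\gamma)=\int p^\gamma Y\,dt+\frac\gamma2\sum_i|\dot\phi(t_i)|\Delta_i^2+o(\gamma),\qquad\mathcal L'(0)=0 .$$

Write the derivative of $(x^\gamma,\psi^\gamma)$ at $\gamma=0$ as $Y\,(f_1,-Df_1^\top\psi)+\zeta$. Then $\zeta$ is continuous and $|\dot\zeta|\le C(1+m)(|\zeta|+|Y|)$. Its state part satisfies

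$$\dot\zeta_x=D_xf\,\zeta_x-Yf_{01},\qquad\zeta_x(0)=0,$$

and its adjoint part is $O(|\zeta_x(T)|)$ at $T$. Gronwall's inequality gives $|\zeta|\le C\int(1+m)|Y|$. The derivative of $p^\gamma$ is $BY+O(|\zeta|)$. This accounts for the first three terms in (10).

The difference $Q_K(u^\gamma)-Q_K(u)$ exceeds $\mathcal L(\gamma)-\mathcal L(0)$ by at most $\frac K2\int(h^\gamma-h)^2$. If $h<0$ on $W$, then $W$ may be omitted from this integral. Where it is needed, the derivative of $h^\gamma$ is $\nabla h^\top\zeta_x$. We have $|\zeta_x|\le C\int|Y|$ on $W$, and $|\zeta_x|\le C|W|\int|Y|$ after $W$, because $\int Y=0$. Optimality now gives (10).

If $B<0$ at a point of a $0$ arc, then $u=(bm-A)/B$ is continuous nearby. A smooth $Y$ with sufficiently short support then violates (10). ∎

**Lemma 5.** *Let $K\delta^3\to0$. For large $K$ there is no $t_*$ such that $u=-1$ on $[s_0-d,t_*]$ and $|u|<1$ almost everywhere on $[t_*,\bar s]$.*

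PROOF. Suppose such points exist along a sequence of values of $K$. Put $\tau=K^{-1/3}$, so that $\delta=o(\tau)$. By Lemma 1, $t_*\to s_0$. Since $\phi=0$ on $[t_*,\bar s]$, we have $p(t_*)\le0$, and Lemma 3 gives

$$\int_{s_0-d}^{t_*}h_+\ge c\tau^3,\qquad\int_{t_*}^{t_*+\tau}h_+=o(\tau^3).\tag{11}$$

Before $t_*$ we have $-C\le\ddot h\le-c$, so the maximum of $h$ there is at least $c\tau^2$. After $t_*$, the derivative $\dot h=y+\delta v$ differs from $\dot h(t_*-)$ by at most $C(t-t_*)+o(\tau)$.

Let $\theta$ be a small constant. If $\dot h(t_*-)\ge-\theta\tau$, then $h$ stays above $\frac12c\tau^2$ on $[t_*,t_*+\theta\tau]$, against (11). Hence $\dot h(t_*-)<-\theta\tau$, and both $y$ and $\dot h$ stay below $-\frac12\theta\tau$ for a time $c\tau$ after $t_*$. By (11), $h$ is negative at the end of that time.

As long as $h<0$ on $[t_*,\bar s]$, we have $p=0$. Thus $\eta\ge c$ by Lemma 3, and $b\eta+\beta v=0$ by (4) and (5). Lemma 4 gives $\beta\ge0$, so $v<0$. Therefore $y$, $\dot h$ and $h$ remain negative up to $\bar s$. This contradicts $m\,dt\to\mu$. ∎

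**Lemma 6.** *Let $\delta=0$. An excursion on which $A+Bu>0$, ends included, cannot have two double ends.*

PROOF. Consider a positive excursion with double ends. Then $\ddot\phi\ge0$ at its ends, and $\ddot\phi$ has a negative minimum inside. At that point $m>0$ by (9), so $\phi^{(4)}<0$ by (7), a contradiction.

For a negative excursion, $\ddot\phi\le0$ at the ends, so $g>0$ there. Since $g$ is concave, $g>0$ throughout, and $\ddot\phi$ is convex by (7). Thus $\phi$ is concave with zero end values, and cannot be negative. ∎

Let $\delta=0$. Call a zero of $\phi$ *descending* if $\dot\phi\le0$ there. Let $t_1$ be the first descending zero in $V$, and $t_1^*$ the last zero at which $\dot\phi\ge0$. The control switches at most once before $t_1$ and at most once after $t_1^*$. Lemma 1 therefore shows that these points exist and tend to $s_0$ and $s_1$, respectively. Clearly $[t_1,t_1^*]\subset J$.

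The next lemma describes a sequence of rebounds from the boundary at each junction. It is proved in Section 5.

**Lemma 7.** *Let $\delta=0$, let $|B|<|A|$ along the boundary arc, and put $\varepsilon=K^{-1/2}$. Then $V$ splits into three consecutive intervals. On each of the outer two, $u$ is bang-bang with $2\log_3\ln K+O(1)$ arcs. The middle one, called the core, lies in $J$, and its ends are zeros of $\phi$ tending to $s_0$ and $s_1$. On the core,*

$$|\phi|+|g|\le C\varepsilon^2,\qquad|\dot\phi|+|y|\le C\varepsilon,\qquad m\le C.\tag{12}$$

We come to the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $r=2$, and let $h=g$. For all large $K$ and every optimal control $u_K$, the structure of $u_K$ in $V$ differs from that of $\hat u$. More precisely, the following hold when the stated condition is satisfied along the whole boundary arc.*

*(a) If $B>|A|$, then $N_K=3$. The boundary arc is replaced by the word $+\,0\,+$.*

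*(b) If $0<B<|A|$, then $N_K=4\log_3\ln K+O(1)$.*

*(c) If $[f_1,[f_0,f_1]]$ vanishes in a neighborhood of $\hat x([s_0,s_1])$, then $u_K$ has infinitely many jumps between $-1$ and $1$.*

*(d) If $-|A|<B<0$, then $u_K$ is bang-bang in $V$ and $c\sqrt K\le N_K\le C\sqrt K$.*

*Finally, if $B<0$ at even one point of the boundary arc, then $N_K\to\infty$ and $\liminf\|u_K-\hat u\|_{L^1}>0$.*

PROOF. The first claim follows from Lemma 5. Recall that $A+B\hat u=b\hat\eta>0$ and $|\hat u|<1$. In cases (b), (c) and (d), Lemma 3 therefore gives $A\ge|B|+c$ on $J$.

*Case (a).* On $J$ we have $A-B<0<A+B$. By (9), $\phi$ is concave on $-$ arcs, so $\phi\ge0$ on $[t_1,t_1^*]$. All zeros in this interval, including its ends, are then double. Lemma 6 gives $\phi=0$ on the whole interval.

It is a $0$ arc: use Lemma 2 where $m>0$, and $u=-A/B$ where $m=0$. By Lemma 5 and its time reversal, there is a $+$ arc on each side of it.

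*An estimate for (b) and (c).* On the core, $\beta\ge0$ and $\eta\ge c$, and both functions are $C$-Lipschitz because $m\le C$. Put

$$e=g-\eta/K,\qquad w_1=\phi y-\dot\phi e+\beta ye .$$

From (5), (9) and (12),

$$|w_1|\le C\varepsilon^3,\qquad\dot w_1=\phi v+b(m-\eta)e+\beta y^2+O(\varepsilon^3).$$

Since $(m-\eta)e\ge(m-\eta)^2/K$, integration over the core gives

$$\int(m-\eta)^2dt\le C\varepsilon.\tag{13}$$

Divide the core into *cells* of equal length between $\frac12\theta\varepsilon$ and $\theta\varepsilon$, where $\theta$ is a small constant. The function $m-\eta$ is $(C/\varepsilon)$-Lipschitz. By (13), for each fixed $\kappa>0$ the number of cells meeting $\{|m-\eta|\ge\kappa\}$ is bounded independently of $K$.

*Case (b).* In each excursion in the core choose a maximum point of $|\phi|$. At that point $u\ddot\phi\le0$, so $b|m-\eta|\ge\beta|v|\ge c$. The chosen points thus lie in a bounded number of cells.

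We have $bm-A\ge B$ at the points chosen in positive excursions, and $bm-A\le-B$ at the others. For small $\theta$, one cell cannot contain points of both kinds. If a cell contained three points, $\phi$ would keep one sign from the first to the third. The middle excursion would have two double ends, contrary to Lemma 6.

So the core contains a bounded number of excursions. Between them $\phi=0$ and $bm=A+Bu>0$, which gives $0$ arcs by Lemma 2. Together with Lemma 7 this proves (b).

*Case (c).* Here $B=0$. Moreover, $f_1b=-[f_1,f_{01}]g=0$, and $[f_1,[f_0,f_{01}]]=0$ by the Jacobi identity. Hence the first three derivatives of $\phi$ do not involve $u$. Where $m>0$, the function $\Phi=\phi/K$ has a Lipschitz third derivative, and (6) and (7) give

$$|\Phi^{(4)}|\le C,\qquad\Phi\,\Phi^{(4)}\le-c|\Phi| .$$

By (13), the core contains an interval $I$ of length at least $c$ on which $m>0$. On $I$ the function $\Omega=\dot\Phi\ddot\Phi-\Phi\Phi^{(3)}$ tends uniformly to zero, and $\dot\Omega\ge c|\Phi|$.

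Suppose $\Omega(t)=\rho^5>0$ and $t+\rho\in I$. Then $\int_t^{t+\rho}|\Phi|\ge c\rho^5$, since otherwise (8), with a small multiple of $\rho$, would give $|\Omega(t)|<\rho^5$. Hence $\Omega(t+\rho)\ge(1+c)\rho^5$. Iteration shows that $t$ is within $C\sup|\Omega|^{1/5}=o(1)$ of the right end of $I$. Negative values are treated symmetrically. Thus $\Omega=0$, and so $\phi=0$, on the middle half of $I$.

Let $t_0$ be the left end of the maximal interval of zeros of $\phi$ containing that half. At $t_0$ we have $m=A/b>0$, and $\phi$ vanishes with its first three derivatives. No excursion can end at $t_0$, because Taylor's formula would give $\phi$ the sign of $\phi^{(4)}$. Hence infinitely many excursions accumulate at $t_0$. Each has a simple end by Lemma 6, and there $u$ jumps between $-1$ and $1$.

*The final claim.* Consider any subinterval of $V$ on which $B<0$, and put $\sigma=(bm-A)/B$. Then $\ddot\phi=|B|(\sigma-u)$. Near a double zero with $|\sigma|<1$, the function

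$$E=\tfrac12\dot\phi^2+|B|(|\phi|-\sigma\phi)$$

satisfies $|\dot E|\le C_KE$, with a constant depending on $K$. So $\phi$ vanishes near that zero, giving a $0$ arc which Lemma 4 forbids.

At almost every zero of $\phi$ we have $\dot\phi=0$ and $u=\sigma$. It follows that $|u|=1$ almost everywhere on the subinterval. Since $u_K\to\hat u$ weakly\* and $|\hat u|<1$, the final claim follows.

*Case (d).* By the last paragraph, $|u|=1$ almost everywhere on the core. At almost every zero of $\phi$ there, $bm=A+Bu>0$, so these zeros form a null set by Lemma 2. On a bang arc $|\dot y|\ge c$, and (12) bounds its length in the core by $C\varepsilon$. Hence $N_K\ge c/\varepsilon$.

For the upper bound, divide the core into cells as before. For small $\theta$, each cell has $\sigma\ge-\frac12$ throughout or $\sigma\le\frac12$ throughout. We treat the first case, the second being symmetric. Negative excursions contained in the cell are strictly convex, so their ends are simple.

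Suppose there are three of them. Let $I_1$ be the interval between the first and the second, and $I_2$ the interval between the second and the third. Put $Y=1/|I_1|$ on $I_1$, $Y=-1/|I_2|$ on $I_2$, and $Y=0$ elsewhere. The sum of the values of $|\dot\phi|$ at the ends of $I_j$ equals

$$-\int_{I_j}\ddot\phi=\int_{I_j}|B|(u-\sigma)\le\frac32\int_{I_j}|B| .$$

Inequality (10) now yields

$$0\le-\frac14\int|B|Y^2+C+CK\theta\varepsilon\le-\frac{c}{\theta\varepsilon}+C+\frac{C\theta}{\varepsilon},$$

which is false for small $\theta$. Each cell therefore contains a bounded number of arcs. With Lemma 7 we obtain $N_K\le C/\varepsilon$. ∎

All four cases occur in Example 1: they correspond to $\beta>1$, $0<\beta<1$, $\beta=0$ and small $\beta<0$.

## 5. Proof of Lemma 7

On $J$ we have $A+Bu\ge c$, and $g$, $y$, $\phi$, $\dot\phi$ tend uniformly to zero. On all of $V$, $\ddot\phi\le C-cKg_+$.

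*Step 1. An almost monotone function.* Put $w=\phi y-\dot\phi g$. By (6) and (9), on $J$,

$$\dot w=\phi v+bKg_+^2-(A+Bu)g\ge c(|\phi|+|g|)-C\varepsilon^2 .\tag{14}$$

Let $w(t)=\rho^3$ with $\rho\ge\Lambda_0\varepsilon$. Here $L\ge1$ is a large constant, and $\Lambda_0$ is large in comparison with $L$. By (14), $w\ge\frac12\rho^3$ on $[t,t+L\rho]\cap J$. We claim that $w(t+L\rho)\ge8\rho^3$ if $t+L\rho\in J$.

Otherwise (14) gives $\int(|\phi|+|g|)\le C\rho^3$ over that interval. By (8), $|g|\le C\rho^2$ and $|y|\le C\rho$ there, with constants independent of $L$. Take a nonnegative bump $\chi$ on the interval, with $\int\chi=1$, $\chi\le C/(L\rho)$ and $|\dot\chi|\le C/(L\rho)^2$. Then

$$\tfrac12\rho^3\le\int\chi w=\int(2\chi\phi y+\dot\chi\phi g)\le C\rho^3/L,$$

which is false for large $L$.

On iterating the claim, the step lengths at least double each time, while $w=o(1)$. We obtain the following property and its time reversal.

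(M) *If $w(t)\ge(\Lambda_0\varepsilon)^3$, then $t=s_1+o(1)$ and $w\ge\frac12w(t)$ to the right of $t$ in $J$. If $w(t)\le-(\Lambda_0\varepsilon)^3$, then $t=s_0+o(1)$ and $w\le\frac12w(t)$ to the left of $t$ in $J$.*

*Step 2. Descending zeros.* Let $t'\in J$, $t'\le\bar s$, be a descending zero. Define its *size* by $\rho=|\dot\phi(t')|+\varepsilon$. We show that, for a large constant $\Lambda$,

$$|g|\le C\rho^2,\quad|y|\le C\rho\quad\text{on }[t',\tfrac12(\bar s+s_1)],\tag{15}$$

$$g(t')\le-c\rho^2\quad\text{if }\rho\ge\Lambda\varepsilon.\tag{16}$$

Put $R=\varepsilon+\max(0,-w(t'))^{1/3}$. By (M), $|w|\le CR^3$ on the interval in (15). Applying (14) and (8) on subintervals of length $R$ gives $|g|\le CR^2$ and $|y|\le CR$. Since $w(t')=|\dot\phi(t')|\,g(t')$, we get $R^3\le C\varepsilon^3+C\rho R^2$. Hence $R\le C\rho$, which proves (15).

Let $\rho\ge\Lambda\varepsilon$. Because $\ddot\phi\le C$, the integral of $|\phi|$ over $[t',t'+c\rho]$ is at least $c\rho^3$. From (14) and (M), $w(t')\le-c\rho^3+C\varepsilon^2\rho$. This gives (16).

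*Step 3. One rebound.* Let $t'$ be as in Step 2, and denote its size by $\rho'$. Let $t^0<t''\le t'$ be points of $V$ such that $g(t^0)<0$, $\phi<0$ on $]t^0,t''[$, $\phi(t'')=0$, and $\phi>0$ on $]t'',t'[$. Put $M=\int_{t^0}^{t'}m\,dt$. We claim that

$$t'-t''\le C\rho',\qquad g<0\ \text{ on }[t^0,t''-C\rho'],\qquad M\le CK\rho'^3,\tag{17}$$

$$M\ge cK\rho'^3\quad\text{if }\rho'\ge\Lambda\varepsilon.\tag{18}$$

On the positive arc $\ddot g\ge c$, so (15) gives $g(t'-\ell)\ge c\ell^2$ for $C\rho'\le\ell\le t'-t''$. Integrating $\ddot\phi\le C-cKg_+$ backward, we get, for such $\ell$ and a larger $C$,

$$\phi(t'-\ell)\le\rho'\ell+C\ell^2-cK\ell^4 .$$

Since $K\rho'^2\ge1$, the right-hand side is negative when $\ell/\rho'$ exceeds a constant. This bounds $t'-t''$.

Thus $|g|\le C\rho'^2$ and $|y|\le C\rho'$ on $[t'',t']$. On the negative arc $\ddot g\le-c$, so $g\le C\rho'^2$ there, and $g<0$ before $t''-C\rho'$. The bound on $M$ in (17) follows.

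Now let $\rho'\ge\Lambda\varepsilon$, so that $t''<t'$. The function $g$ is positive somewhere on $]t'',t'[$. Otherwise $m$ would vanish on this short arc, $A+B$ would be positive on it as it is at $t'$, and $\phi$ would be convex with zero end values.

Convexity of $g$ and (16) now give $g(t'')>0$ and $y(t'')\le-c\rho'$. Hence $g(t''-\ell)\ge c\rho'\ell$ for $0\le\ell\le c\rho'$. These points lie to the right of $t^0$, because $g(t^0)<0$. This proves (18).

*Step 4. The recursion.* Let $t_1,t_2,\dots$ be the successive descending zeros, with sizes $\rho_j$. Apply Step 3 with $t^0=s_0-d$ and $t'=t_1$. By Lemma 3, $M\to\mu\{s_0\}>0$, and so

$$cK^{-1/3}\le\rho_1\le CK^{-1/3}.\tag{19}$$

Suppose that $t_j=s_0+o(1)$ and $\rho=\rho_j\ge\Lambda\varepsilon$. A negative excursion $]t_j,t''[$ follows. Its length is at least $c\rho$, because $\ddot\phi\le C$. Either $t''=t_{j+1}$, or a positive excursion leads from $t''$ to $t_{j+1}$. By (15), $t_{j+1}-t_j\le C\rho$. By (16), Step 3 applies with $t^0=t_j$, $t'=t_{j+1}$ and $\rho'=\rho_{j+1}$. We prove that

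$$c\rho\le K\rho'^3\le C\rho.\tag{20}$$

Integration of (9) gives $M\le C(\rho+\rho')$. If $\rho'\ge\Lambda\varepsilon$ and $\Lambda$ is large, this and (18) give the upper bound. If $\rho'<\Lambda\varepsilon$, then $K\rho'^3\le\Lambda^2\rho$.

For the lower bound we may assume $\rho'\le\theta\rho$ with a small constant $\theta$, since always $K\rho'^3\ge\rho'$. Let $t_c=t''-C\rho'$ be the point in (17). The interval $[t_j,t_c]$ has length $\ell\ge c\rho$, and $\ddot\phi\ge c$ on it. Also $\dot\phi\le C\rho$ on $[t_j,t'']$, so $\phi(t_c)\ge-C\rho\rho'$. Since $\phi(t_j)=0$, convexity gives

$$\dot\phi(t_c)\ge\phi(t_c)/\ell+c\ell\ge c\rho .$$

But $\dot\phi(t_{j+1})\le0$ and $\ddot\phi\ge-bm$ on $J$. Hence $M\ge c\rho$, and (17) completes the proof of (20).

*Step 5. Counting.* Put $R_j=\rho_j/\varepsilon$. Then (20) reads $cR_j\le R_{j+1}^3\le CR_j$. Continue the recursion while $R_j\ge\Lambda_1$, where $\Lambda_1\ge\Lambda$ is a large constant. The sizes at least halve at each step, so all the points $t_j$ remain within $o(1)$ of $s_0$. From (19) and (20),

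$$\left|\ln R_j-\tfrac12\,3^{-j}\ln K\right|\le C,$$

with $C$ independent of $j$ and $\Lambda_1$. The recursion therefore stops at an index $n_K=\log_3\ln K+O(1)$. Every step, except possibly the last, contributes exactly two bang arcs.

Make the same construction backward from $t_1^*$, and let the core be the interval between the two stopping points. At its ends $|w|\le C\varepsilon^3$ by (15), and by (M) this holds throughout the core. Applying (14) and (8) on subintervals of length $\varepsilon$ gives the bounds on $g$, $y$ and $m$ in (12). Then $|\ddot\phi|\le C$, and (8) gives the bounds on $\phi$ and $\dot\phi$. ∎

The proof also gives the durations of the rebounds. The $j$th one lasts a time of order $K^{-(1-3^{-j})/2}$, that is, $K^{-1/3},K^{-4/9},K^{-13/27},\dots$

## 6. A penalty that preserves the structure

**Theorem 3.** *Let Assumptions 1 and 2 hold with $r=2$, and let $h=g+\delta f_0g$ in (2), with $K\delta^5\to0$.*

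*(i) If $K\delta^3\to\infty$ and $|B|<|A|$ along every boundary arc, then for all large $K$ every optimal control $u_K$ has the structure of $\hat u$. The switching times converge, and $u_K\to\hat u$ in $L^1$.*

*(ii) If $K\delta^3\to0$, then for all large $K$ no optimal control $u_K$ has the structure of $\hat u$ in $V$.*

PROOF. Part (ii) follows from Lemma 5. For (i), note that $\delta\dot g+g\le m/K$ and $g(x^0)<0$. Since $\int m\le C$,

$$g\le C/(K\delta)=o(\delta^2)\quad\text{on }[0,T].$$

Consider a point of $V$ where $h\ge0$. There $y=(h-g)/\delta\ge-o(\delta)$. If $y>0$, then $g$ subsequently rises by at least $cy^2$ from a value not below $-\delta y$, so $y\le C\delta$. Thus $h_+$ is $C\delta$-Lipschitz on $V$. From $\int h_+\le C/K$ we get $h\le C(\delta/K)^{1/2}$, that is, $m=o(K\delta^2)$.

By (4), almost everywhere on $V$,

$$\ddot\phi=\begin{cases}A+Bu,&h\le0,\\ \delta bK(y+\delta v)+O(1+m),&h>0.\end{cases}\tag{21}$$

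Two facts follow.

- Where $h>0$ and $u=1$, we have $\ddot\phi\ge cK\delta^2>0$.
- At a critical point of $\phi$ with $h\le0$ we have $p=0$. By Lemma 3, $A>|B|$ near that point.

Hence $\phi$ is strictly convex near any positive critical point, and has no positive maximum. As $\phi<0$ at both ends of $V$, we obtain $\phi\le0$ on $V$.

Every zero of $\phi$ is now a maximum, and so is double. At such a zero $h\ge0$, for otherwise $\phi$ would be strictly convex nearby.

Suppose there is an excursion. On it $u=-1$ and $\ddot h=v+O(\delta)<0$, so $h>0$ inside. Then $\phi\,\phi^{(4)}<0$ by (7). This contradicts the identity $\int\phi\,\phi^{(4)}=\int\ddot\phi^2$, valid for double ends.

The zeros of $\phi$ therefore form an interval $Z$, whose ends tend to $s_0$ and $s_1$ by weak convergence. By (21) and the second fact, $h>0$ almost everywhere on $Z$. So $Z$ is a $0$ arc by Lemma 2.

On $Z$, (21) gives $\dot y+y/\delta=O((1+m)/(K\delta^2))$. Integration yields

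$$\int_Z|v|\,dt\le|y(\min Z)|+C/(K\delta^2)\to0,$$

which proves the convergence in $L^1$. ∎

## 7. Observations on finite convergence of the MSE

In the MSE a control is induced by a finite sequence of continuous procedures. A spike generation lengthens that sequence by at most two terms, while gradient optimization and reductions do not lengthen it. The jumps counted in Theorem 2 therefore bound the work of the method from below.

**Observation 1.** *Under the assumptions of Theorem 2, let the MSE start from a decision of fixed length and use single spike generations. For any stock, any generation rule and any schedule of penalty coefficients, reaching an optimal control of $Q_K$ takes at least $2\log_3\ln K-C$ generations in case (b), and at least $c\sqrt K$ in case (d). In case (c) it is never reached.*

**Observation 2.** *In Example 1 with $\beta=0$, $h=g$ and large $K$, let the stock consist of the constants $-1,0,1$. Then Algorithm 1 of Korytowski and Szymkat (2016) never meets its stopping condition, although this stock represents the constrained solution by four arcs.*

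PROOF. Since the procedures are constant and include $\pm1$, the stopping condition is the maximum principle (3); see Observation 9 of that paper. The cost $Q_K$ is convex, so a control satisfying (3) is optimal. By Theorem 2(c) such a control has infinitely many jumps, and no decision induces it. ∎

The penalty of Theorem 3(i) removes these obstacles, since its optimal controls have the same number of arcs as $\hat u$. We do not claim that the MSE then terminates under every generation rule.

Several cases remain open. For $B\le-|A|$ we have proved that $N_K\to\infty$, but not the rate. The exact count is also missing when the regime changes along a boundary arc. Vector controls, isolated contact points and constraints of order three or more are not covered. In particular, the car problem that motivated the question has two controls and an additional singular arc, so Theorem 1 is its single-input counterpart and does not literally include it.

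## References

Aronna, M.S., Bonnans, J.F. and Goh, B.S. (2016) Second order analysis of control-affine problems with scalar state constraint. *Mathematical Programming*, **160**, 115–147.

Baumgarte, J. (1972) Stabilization of constraints and integrals of motion in dynamical systems. *Computer Methods in Applied Mechanics and Engineering*, **1**, 1–16.

Dolgopolik, M.V. (2019) Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints. arXiv:1909.09886.

Goh, B.S. (1966) Necessary conditions for singular extremals involving multiple control variables. *SIAM Journal on Control*, **4**, 716–731.

Hintermüller, M., Schiela, A. and Wollner, W. (2014) The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM Journal on Optimization*, **24**, 108–126.

Jacobson, D.H. and Lele, M.M. (1969) A transformation technique for optimal control problems with a state variable inequality constraint. *IEEE Transactions on Automatic Control*, **14**, 457–464.

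Kelley, H.J., Kopp, R.E. and Moyer, H.G. (1967) Singular extremals. In: G. Leitmann, ed., *Topics in Optimization*, Academic Press, 63–101.

Korytowski, A. and Szymkat, M. (2016) On convergence of the Monotone Structural Evolution. *Control and Cybernetics*, **45** (4).

Malisani, P. (2023) Interior point methods in optimal control. arXiv:2309.01425.

Maurer, H. (1977) On optimal control problems with bounded state variables and control appearing linearly. *SIAM Journal on Control and Optimization*, **15**, 345–362.

Müller, S. (1993) Singular perturbations as a selection criterion for periodic minimizing sequences. *Calculus of Variations and Partial Differential Equations*, **1**, 169–204.

Nguyen, Q. and Sreenath, K. (2016) Exponential control barrier functions for enforcing high relative-degree safety-critical constraints. *American Control Conference*, 322–328.

Osmolovskii, N.P. and Maurer, H. (2012) *Applications to Regular and Bang-Bang Control*. SIAM, Philadelphia.

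Robbins, H. (1980) Junction phenomena for optimal control with state-variable inequality constraints of third order. *Journal of Optimization Theory and Applications*, **31**, 85–99.

Russell, D.L. (1965) Penalty functions and bounded phase coordinate control. *SIAM Journal on Control*, **2**, 409–422.

Szymkat, M. and Korytowski, A. (2003) Method of monotone structural evolution for control and state constrained optimal control problems. *European Control Conference ECC 2003*, Cambridge, U.K.

Zelikin, M.I. and Borisov, V.F. (1994) *Theory of Chattering Control*. Birkhäuser, Boston.
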